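# The limits of recognizable false discovery rate control under heterogeneous alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiang, Soloff and Fithian (2022) showed that the Support Line (SL) procedure controls the recognizable false discovery rate (RFDR) when the $m$ p-values are independent, the nulls are uniform, and every alternative density is non-increasing. We keep the first two assumptions and determine the cost of requiring monotonicity only of the *average* density.

Suppose that the average density has a smooth, strictly decreasing limit, the null proportion tends to $\pi_0\in(0,1)$, and the individual densities are bounded by $\kappa\pi_0m/\log m$. If SL at level $\alpha$ rejects a positive fraction of hypotheses, its worst-case RFDR converges to the probability whose odds are $\Gamma$ times those of $\pi_0\alpha$, where $\Gamma\ge1$ solves $\Gamma\log\Gamma-\Gamma+1=\kappa$. No symmetric procedure that rejects as many hypotheses in the corresponding two-groups model does better. With no bound on the densities, RFDR control at level $\alpha$ forces family-wise error control at level $2\alpha$ whenever the alternatives are uniform on a common interval $[0,\theta]$.

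By contrast, when every density is non-increasing, conditioning on all the order statistics improves on the frequentist local false discovery rate by at most $1/2$ in expected squared error, summed over all hypotheses. This constant is sharp.

## 1 Introduction

Suppose that an analyst publishes a list of discoveries and assures us that even the weakest has only a 10% chance of being false. A skeptic then looks over the p-values and circles the discoveries she trusts least. She knows the distributions that generated the data, but not which study produced which p-value. How often can she be right?

Xiang, Soloff and Fithian (2022), henceforth XSF, call her best success rate the *recognizable false discovery rate* (RFDR). They also give a frequentist version of the local false discovery rate (lfdr) of Efron et al. (2001), namely the relative frequency of nulls at a point of the sample space.

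For independent p-values with uniform nulls, XSF prove two guarantees for the Support Line (SL) procedure of Soloff et al. (2022) at level $\alpha$. Write $\bar\pi_0$ for the proportion of nulls. If *every* alternative density is non-increasing, the RFDR equals $\bar\pi_0\alpha$ (their Theorem 2.3). If only the *average* density is smooth and decreasing, the lfdr at the rejection threshold is asymptotically at most $\bar\pi_0\alpha$ (their Theorem 2.4).

The second assumption is the more appealing one for a heterogeneous literature. A histogram estimates the average density, whereas we see a single draw from each individual density. The lfdr also depends on the alternatives only through their average. It is therefore natural to ask whether the first guarantee survives under the second assumption, either for SL or for some better procedure. We show that the answer depends on how concentrated a single alternative can be, and we find the exact asymptotic dependence.

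### 1.1 Example: two literatures with the same lfdr

Consider two literatures, each with 9000 null and 1000 non-null studies. In the first, every non-null p-value is uniform on $[0,0.01]$. In the second, this interval is cut into 1000 equal cells, and each non-null p-value is uniform on a cell of its own. The average densities coincide, and in both cases the lfdr below $0.01$ is $90/1090\approx0.083$.

Suppose we reject every p-value below $0.01$. In the first literature these discoveries all look alike, and the RFDR is at most $0.083$. In the second, a cell holding three p-values must hold two nulls. Some cell holds at least three with probability about $0.98$, so the RFDR exceeds $0.65$.

One might hope to repair this by having the procedure avoid crowded cells. However, the cells can be replaced by finely interlaced sets. The data are then indistinguishable from those of the first literature, while the skeptic, who knows the sets, loses nothing. This is the source of our lower bounds.

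### 1.2 Outline of the paper

Section 2.1 gives a finite-sample upper bound on the RFDR when the densities are bounded. Section 2.2 contains our main result, a matching lower bound for all procedures, and Section 2.3 treats unbounded heterogeneity. Section 3 returns to individually monotone densities and finds exactly how much can be gained over the lfdr. Section 4 is a discussion. The longer proofs are in Appendix A.

## 2 Recognizable null probabilities

A *configuration* consists of fixed $H_1,\dots,H_m\in\{0,1\}$ and densities $f^{(1)},\dots,f^{(m)}$ on $[0,1]$, with $f^{(i)}\equiv1$ whenever $H_i=0$. The p-values $p_i\sim f^{(i)}$ are independent. Let $m_0\ge1$ be the number of nulls, and write

$$\bar\pi_0=\frac{m_0}{m},\qquad \lambda=m\bar f=\sum_{i=1}^m f^{(i)},\qquad \lambda_1=\lambda-m_0,\qquad \mathrm{lfdr}(t)=\frac{m_0}{\lambda(t)}.$$

Let $P_m$ be the empirical distribution of the p-values, and let $H_{(j)}$ be the hypothesis attached to the order statistic $p_{(j)}$. The *recognizable null probability* of rank $j$ is

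$$q_j=\mathbb P(H_{(j)}=0\mid P_m).$$

This is the compound lfdr of Xiang et al. (2025).

A *procedure* selects a set of ranks $\mathcal R\subset[m]$ as a function of $P_m$ and possibly an independent random seed. Procedures are thus symmetric in the p-values, but they need not reject the smallest ones. By Lemma 2.1 of XSF,

$$\mathrm{RFDR}(\mathcal R)=\mathbb E\Big[\max_{j\in\mathcal R}q_j\Big],\qquad \max\emptyset=0.$$

In particular, if $S\subset\mathcal R$ is chosen using $P_m$, $\mathcal R$ and knowledge of the configuration, then

$$\mathrm{RFDR}(\mathcal R)\ge\mathbb E\,\mathrm{FDP}(S),\tag{1}$$

where $\mathrm{FDP}(S)$ is the fraction of nulls in $S$, taken to be zero if $S$ is empty.

The SL procedure at level $\alpha\in(0,1)$ is $\mathcal R_\alpha=\{1,\dots,R\}$, where $R$ maximizes $\alpha k/m-p_{(k)}$ over $0\le k\le m$, with $p_{(0)}=0$. For every configuration, monotone or not, its *boundary FDR* is

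$$\mathbb P(R>0,\ H_{(R)}=0)=\bar\pi_0\alpha\tag{2}$$

(Xiang et al., 2025, Theorem 5.1). The question is whether some earlier rejection can be recognized as worse than the last one.

### 2.1 Bounded alternatives

For $\gamma>0$ define

$$\Psi_\gamma(x)=\frac{\gamma x}{1-x+\gamma x},\qquad h(\gamma)=\gamma\log\gamma-\gamma+1.$$

The map $\Psi_\gamma$ multiplies the odds of $x$ by $\gamma$. Our first result requires no shape constraint.

**Theorem 2.1.** *Suppose every density in the configuration is bounded by $B$. For $\gamma>1$,*

$$\mathbb E\sum_{j=1}^m\Big(q_j-\Psi_\gamma\big(\mathrm{lfdr}(p_{(j)})\big)\Big)_+\le\frac{B}{e|\log\gamma|}\exp\Big(-\frac{m_0h(\gamma)}{B}\Big).\tag{3}$$

*For $0<\gamma<1$, the same bound holds with negative parts in place of positive parts.*

The proof adapts the "privacy blanket" argument of Balle et al. (2019) for shuffled data. Here the uniform nulls form the blanket that hides each alternative.

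*Proof.* Let $Y_{-i}$ be the unordered p-values with $p_i$ removed, and let $o$ be a null index. Put $\psi=\Psi_\gamma\circ\mathrm{lfdr}$ and $\omega=m_0/(\gamma m_0+\lambda_1)$. Then $\psi=\gamma\omega$ and $m_0(1-\psi)=\omega\lambda_1$. Hence, for any function $\varphi$ with values in $[0,1]$,

$$\mathbb E\sum_i\big(1_{\{H_i=0\}}-\psi(p_i)\big)\varphi(p_i,Y_{-i})=\sum_{i:H_i=1}\int\omega(x)f^{(i)}(x)\big\{\mathbb E\varphi(x,Y_{-o})-\gamma\,\mathbb E\varphi(x,Y_{-i})\big\}\,dx.\tag{4}$$

The law of $Y_{-o}$ is obtained from that of $Y_{-i}$ by changing the density of any one null from $1$ to $f^{(i)}$. Averaging over the choice of this null gives

$$\mathbb E\varphi(x,Y_{-o})=\mathbb E\big[\Lambda_i\,\varphi(x,Y_{-i})\big],\qquad \Lambda_i=\frac1{m_0}\sum_{k:H_k=0}f^{(i)}(p_k).$$

The term in braces therefore lies between $-\mathbb E(\Lambda_i-\gamma)_-$ and $\mathbb E(\Lambda_i-\gamma)_+$.

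Choose $\varphi$ to indicate the ranks at which $q_j-\psi(p_{(j)})$ is positive, or those at which it is negative. Conditioning on $P_m$ in (4) and using $\int\omega\lambda_1\le m_0$, we obtain

$$\mathbb E\sum_j\big(q_j-\psi(p_{(j)})\big)_\pm\le m_0\max_i\mathbb E(\Lambda_i-\gamma)_\pm=B\max_i\mathbb E(X_i-\gamma\mu)_\pm,$$

where $X_i=m_0\Lambda_i/B$ and $\mu=m_0/B$.

Each $X_i$ is a sum of independent $[0,1]$-valued variables with total mean $\mu$, so $\mathbb Ee^{sX_i}\le\exp(\mu(e^s-1))$ for all real $s$. Take $s=\log\gamma$ and apply $y_\pm\le e^{sy}/(e|s|)$, where the sign is that of $s$. This gives (3). □

The exact guarantee of XSF therefore holds approximately under average monotonicity, provided $B$ is small compared with $m_0/\log m$.

**Corollary 2.1.** *Let $m\ge2$. Suppose $\bar f$ is non-increasing, every density is bounded by $B$, and $B\log m/m_0\le1/12$. Then*

$$\bar\pi_0\alpha\le\mathrm{RFDR}(\mathcal R_\alpha)\le\bar\pi_0\alpha+\sqrt{3B\log m/m_0}.$$

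*Proof.* The lower bound follows from (2). For the upper bound, put $\varepsilon=\sqrt{3B\log m/m_0}\le1/2$. Since $B\ge1$, the assumptions force $\log m\ge1$, and so $B/m\le\varepsilon^2/3$.

We have $h(1\pm\varepsilon)\ge\varepsilon^2/3$ and $|\log(1\pm\varepsilon)|\ge0.8\varepsilon$. The right side of (3) is thus at most $0.16\varepsilon$ for $\gamma=1\pm\varepsilon$. Moreover,

$$\Psi_{1+\varepsilon}-\Psi_{1-\varepsilon}\le\tfrac14\log\tfrac{1+\varepsilon}{1-\varepsilon}\le0.55\varepsilon.$$

Because the lfdr is non-decreasing, it follows that $\mathbb E[\max_{j\le R}q_j-q_R;\,R>0]\le0.87\varepsilon$. Now apply (2). □

### 2.2 A matching lower bound for all procedures

Fix $\pi_0\in(0,1)$ and a positive, continuously differentiable density $g$ on $[0,1]$ with $g'<0$. Let $f=\pi_0+(1-\pi_0)g$, with distribution function $F$. Write $\mathbb P_*$ for the two-groups model in which hypotheses are independently null with probability $\pi_0$ and every alternative has density $g$.

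Let $B_m\to\infty$ satisfy

$$\frac{B_m\log m}{\pi_0m}\to\kappa\in[0,\infty].$$

Define $\mathcal C_m$ to be the class of configurations in which every density is bounded by $B_m$, the average $\bar f$ is continuously differentiable, and

$$|\bar\pi_0-\pi_0|+\|\bar f-f\|_\infty+\|\bar f'-f'\|_\infty\le m^{-1/3}.$$

For large $m$, all members of $\mathcal C_m$ have a strictly decreasing average density and essentially the same lfdr. A procedure may depend on $\pi_0$, $g$ and $B_m$, so the difficulty below is not one of estimating the lfdr.

Let $\Gamma=\Gamma(\kappa)\ge1$ solve $h(\Gamma)=\kappa$. We set $\Gamma(\infty)=\infty$ and $\Psi_\infty=1$.

**Theorem 2.2.** *In the setting above, the following hold.*

*(a) For every sequence of procedures $\mathcal R^{(m)}$ and every $t\in(0,1)$,*

$$\sup_{\mathcal C_m}\mathrm{RFDR}(\mathcal R^{(m)})\ge\Psi_\Gamma\Big(\frac{\pi_0}{f(t)}\Big)\,\mathbb P_*\big(|\mathcal R^{(m)}|\ge mF(t)\big)-o(1).$$

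*(b) If $1/f(0)<\alpha<1$, then*

$$\lim_{m\to\infty}\ \sup_{\mathcal C_m}\mathrm{RFDR}(\mathcal R_\alpha)=\frac{\Gamma\pi_0\alpha}{1-\pi_0\alpha+\Gamma\pi_0\alpha}.\tag{5}$$

*Moreover, suppose $|\mathcal R^{(m)}|\ge|\mathcal R_\alpha|-o_P(m)$ under $\mathbb P_*$. Then the limit inferior of $\sup_{\mathcal C_m}\mathrm{RFDR}(\mathcal R^{(m)})$ is at least the right side of (5).*

*Proof of (b).* Let $\tau\in(0,1)$ solve $f(\tau)=1/\alpha$. The empirical distribution function $F_m(s)$ has mean within $m^{-1/3}$ of $F(s)$ and variance at most $1/m$. By monotonicity, $\|F_m-F\|_\infty\to0$ in probability, uniformly over $\mathcal C_m$. The same holds under $\mathbb P_*$.

The threshold $p_{(R)}$ maximizes $\alpha F_m(s)-s$, and $\tau$ uniquely maximizes $\alpha F(s)-s$. Hence $p_{(R)}\to\tau$ and $R/m\to F(\tau)$ in the same sense. Both lower bounds now follow from (a) by letting $t\uparrow\tau$.

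For the upper bound we may assume $\kappa<\infty$. If $\gamma>\Gamma$, the right side of (3) is eventually at most $B_m/(em\log\gamma)$, which tends to zero. The largest lfdr among the rejections tends to $\pi_0\alpha$. Thus the limit superior is at most $\Psi_\gamma(\pi_0\alpha)$, and we let $\gamma\downarrow\Gamma$. □

Part (a) is proved in Appendix A. Table 1 shows the size of the effect.

| $\kappa$ | 0 | 0.1 | 1 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|---|
| odds inflation $\Gamma$ | 1 | 1.48 | $e$ | 8.17 | 37.7 | $\infty$ |
| limiting worst-case RFDR | 0.10 | 0.14 | 0.23 | 0.48 | 0.81 | 1 |

Table 1: The limit (5) when $\pi_0\alpha=0.1$. The boundary FDR tends to $0.1$ in every column.

Part (a) measures power in the ordinary two-groups model, where the alternatives are identical. A procedure that guards against heterogeneity must therefore pay for it even when none is present. For finite $\kappa$, the correction in this setting is to divide the target odds by $\Gamma$.

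Zhu et al. (2026) show that heterogeneous *null* densities can inflate the boundary FDR of SL. The effect here is different, since our nulls are exactly uniform and (2) holds throughout.

### 2.3 Reduction to the family-wise error rate

XSF let the skeptic see only the order statistics so that the RFDR would differ from the family-wise error rate (FWER). If only the average density is constrained, much of this difference disappears, already in finite samples.

**Theorem 2.3.** *Fix $H_1,\dots,H_m$, with at least one null and one non-null. Let $g$ be a density with $0<a\le g\le b$ on an interval $(0,\theta)$ and $g=0$ elsewhere. Let $\mathcal C(g)$ consist of the configurations whose non-null densities average exactly to $g$. For every procedure,*

$$\sup_{\mathcal C(g)}\mathrm{RFDR}(\mathcal R)\ge\frac{a}{a+b}\,\mathrm{FWER}_g(\mathcal R),$$

*where $\mathrm{FWER}_g$ is computed with every non-null density equal to $g$.*

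Suppose a procedure has RFDR at most $\alpha$ whenever $\bar f$ is non-increasing. Taking $a=b$ shows that its FWER is at most $2\alpha$ whenever the alternatives are uniform on a common interval $[0,\theta]$.

This is a severe restriction in the first literature of Section 1.1. With probability above $0.99$, at least 60 nulls fall below $0.01$, and their ranks among the p-values there are uniformly random. Any 50 rejections then include a null with probability at least $1-1.06^{-50}>0.94$. At $\alpha=0.1$, the procedure can therefore make 50 or more discoveries with probability less than $1/4$. SL makes roughly a thousand.

## 3 Monotone alternatives

We now impose the monotonicity assumption of XSF:

$$f^{(i)}\text{ is non-increasing for every }i.\tag{MA}$$

Such densities can be unbounded, so Theorem 2.1 may say nothing. Nevertheless, the order statistics reveal almost nothing beyond the lfdr.

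**Theorem 3.1.** *For every $m$ and every configuration satisfying (MA),*

$$\mathbb E\sum_{j=1}^m\big(q_j-\mathrm{lfdr}(p_{(j)})\big)^2\le\frac12.\tag{6}$$

*The supremum of the left side, over all $m$ and all such configurations, equals $1/2$.*

The left side of (6) is a sum over all hypotheses. It is the total reduction in squared error that an oracle obtains by forecasting the null indicators from all the order statistics instead of one p-value at a time. In the second literature of Section 1.1, by comparison, this sum grows linearly with the number of studies and cells.

XSF observe that thresholding the lfdr at $\alpha$ is the best *separable* rule when a false rejection costs $\alpha^{-1}-1$ and a missed discovery costs $1$. Theorem 3.1 limits what can be gained by dropping separability.

**Corollary 3.1.** *Under (MA), no procedure, even one that knows the configuration, improves on the expected average loss of the lfdr thresholding rule by more than $1/(\alpha\sqrt{2m})$.*

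*Proof.* Given $P_m$, rejecting rank $j$ instead of accepting it changes the expected loss by $(q_j-\alpha)/\alpha$. The lfdr rule makes the worse choice only if $\alpha$ lies between $q_j$ and $\mathrm{lfdr}(p_{(j)})$. It then loses at most $|q_j-\mathrm{lfdr}(p_{(j)})|/\alpha$. Average over $j$, and apply the Cauchy–Schwarz inequality and (6). □

Comparisons of separable and symmetric oracles go back to Hannan and Robbins (1955). For squared-error estimation of means, Greenshtein and Ritov (2009), Han and Niles-Weed (2024) and Liang and Han (2025) bound the total gap in terms of the spread of the parameters or of their distributions. For testing, Xiang et al. (2025, Appendix A) show under regularity conditions that the ratio of the compound and marginal lfdr tends to one. Theorem 3.1 gives the exact constant over a nonparametric class, with no condition on moments, sparsity or signal strength. It covers, for example, two-sided z-test p-values with arbitrary means.

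## 4 Discussion

How often can the skeptic of the introduction be right? With independent p-values and uniform nulls, the answer depends on features of the individual studies that the histogram does not show. If each density is monotone, she knows little more than the lfdr. If only the average is monotone, the same is true while the densities stay well below $m_0/\log m$. At that height, in the setting of Theorem 2.2, she can multiply the analyst's odds by $\Gamma(\kappa)$, and no equally powerful procedure can prevent it.

The boundary FDR is unaffected by any of this. What requires an assumption on individual alternatives is the claim that the last rejection is the least promising one.

Theorem 2.2 is asymptotic and concerns a fixed positive fraction of non-nulls. Its least favorable alternatives are also rough, although their average is smooth. We have not determined the corresponding constants for sparse signals, or under smoothness constraints on each alternative.

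## A Proofs

### A.1 The lower bounds

Both lower bounds use a coloring of the sample space that the skeptic can see and the procedure cannot.

**Lemma A.1.** *Let $W_1,\dots,W_L$ be disjoint open intervals, let $g_l$ be a density that is positive exactly on $W_l$, and let $D\ge1$ be an integer. Give each index $i\in[m]$ a base density $u_i$. Some indices whose base density is one of the $g_l$ are tagged with a color $d_i\in[D]$.*

*For every $\varepsilon>0$ there is a random coloring $\chi:\bigcup_lW_l\to[D]$, with $\int g_l1_{\{\chi=d\}}=1/D$ for all $l$ and $d$, such that the following two laws of the p-values and their colors are within $\varepsilon$ in total variation.*

1. *(Actual law.) Given $\chi$, the $p_i$ are independent, with density $Du_i1_{\{\chi=d_i\}}$ if $i$ is tagged and $u_i$ otherwise. A p-value in $\bigcup_lW_l$ has color $\chi(p_i)$.*
2. *(Ideal law.) The $p_i\sim u_i$ are independent. Tagged p-values have color $d_i$, and the other p-values in $\bigcup_lW_l$ have independent uniform colors.*

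*Proof.* Cut each $W_l$ into $M$ blocks of equal $g_l$-mass, and cut each block into $D$ intervals of equal $g_l$-mass. Color the intervals of each block by an independent uniform permutation of $[D]$.

Whatever $\chi$ is, the blocks containing the p-values have the same joint distribution under both laws. Condition on these blocks, and suppose that they are distinct. Each p-value then depends on a different permutation. A tagged p-value falls in a uniformly chosen interval of its block, so it follows $u_i$ restricted to the block. An untagged p-value has a uniform color independent of its position.

The two laws thus agree unless two p-values share a block. The probability of this tends to zero as $M\to\infty$, because the block lengths do. □

*Proof of Theorem 2.3.* Apply Lemma A.1 with $L=1$, $g_1=g$ and $D=m-m_0$, tagging each non-null with a different color. For every $\chi$, the resulting configuration belongs to $\mathcal C(g)$.

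Each color class contains exactly one non-null p-value. Given $\chi$ and $P_m$, the probability that it is the point $x$ of the class is proportional to $g(x)$.

Suppose a null p-value $x$ is rejected. If $x\notin(0,\theta)$, its recognizable null probability is $1$. Otherwise its class contains another point $y$, and this probability is at least $g(y)/(g(x)+g(y))\ge a/(a+b)$. So for every $\chi$, the RFDR is at least $a/(a+b)$ times the FWER. Averaged over $\chi$, the FWER is at least $\mathrm{FWER}_g-\varepsilon$. Let $\varepsilon\to0$. □

*Proof of Theorem 2.2(a).* Write $\ell_*=\pi_0/f$, $\mathcal R=\mathcal R^{(m)}$ and $E=\{|\mathcal R|\ge mF(t)\}$.

Suppose first that $\kappa=0$. Draw the $H_i$ as under $\mathbb P_*$, and give every non-null the density $g$. This configuration lies in $\mathcal C_m$ with probability tending to one. Apply (1) with $S$ consisting of the largest rejected p-value, which on $E$ is at least $t-o_P(1)$. Averaging over the $H_i$ gives the bound $\ell_*(t)\mathbb P_*(E)-o(1)$.

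The case $\kappa=\infty$ follows from the finite case, since $\mathcal C_m$ grows with $B_m$. We therefore assume $0<\kappa<\infty$. Put $C=g(0)/\pi_0$, and fix $0<\eta<\min(t,1/C)$ and $\gamma>1$ with

$$(1+\eta)^2h(\gamma)<\kappa.\tag{7}$$

*Step 1: windows.* Divide $(t-\eta,1)$ into open intervals $W_1,\dots,W_L$ of equal length $\delta$, so short that $g$ varies by a factor of at most $1+\eta$ on each. Choose closed intervals $I_l\subset W_l$ large enough that, for some $c>0$,

$$\int_{W_l}g\le(1+\eta)\int_{I_l}g,\qquad \int_{\bigcup_lI_l}f\ge1-F(t)+2c.\tag{8}$$

Let $w_l:[0,1]\to[0,1]$ be continuously differentiable, positive exactly on $W_l$, and equal to $1$ on $I_l$. Put $w_0=1-\sum_{l\ge1}w_l$ and $g_l=gw_l/\int gw_l$ for $0\le l\le L$. Then $g_l\le(1+\eta)^2/\delta$ for $l\ge1$. None of these choices depends on $m$. Finally, set

$$D=\lfloor B_m\delta/(1+\eta)^2\rfloor\asymp m/\log m.$$

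*Step 2: a random configuration.* Independently make each index null with probability $\pi_0$, or non-null of type $l$ with probability $(1-\pi_0)\int gw_l$. Type $l$ has base density $g_l$. Let $T_l$ be the number of indices of type $l$.

For each $l\ge1$, tag $\lfloor T_l/D\rfloor$ indices of that type with each color, uniformly at random. Fewer than $D$ of them remain untagged. Given the types and tags, draw $\chi$ from Lemma A.1 with $\varepsilon=1/m$.

For large $m$, every resulting density is bounded by $B_m$. Since the colors are used equally often,

$$\bar f=\bar\pi_0+\sum_{l=0}^L\frac{T_l}{m}\,g_l.$$

The coefficients are within $O_P(m^{-1/2})$ of their means. Hence the configuration belongs to $\mathcal C_m$ with probability tending to one.

*Step 3: the skeptic's choice.* Let $I=I_l$ be the interval containing the most rejections. Let $\hat d$ be the most frequent color among *all* the p-values in $I$, and let $S$ be the set of rejections in $I$ with color $\hat d$. Ties are broken by the smallest index. By (1) and Lemma A.1,

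$$\sup_{\mathcal C_m}\mathrm{RFDR}(\mathcal R)\ge\mathbb E\,\mathrm{FDP}(S)-o(1),\tag{9}$$

where the expectation may be computed under the ideal law, averaged over types and tags. Under this law the pairs $(H_i,p_i)$ follow $\mathbb P_*$. From now on we work under this law and on the event $E$. Since $L$ is fixed, laws of large numbers hold for all the intervals simultaneously.

Let $n_0$ and $n_1$ count the null and non-null p-values in $I$, and let $r_0$ and $r_1$ count the rejected ones. Every non-null in $I$ has type $l$. By the law of large numbers and (8), $n_0$ and $n_1$ are of order $m$, and

$$n_0\le\pi_0m\delta+o_P(m),\qquad n_1\le Cn_0+o_P(m),\qquad T_l\le(1+\eta)n_1+o_P(m).$$

Also, (8) gives $r_0+r_1\ge cm/L$ outside an event of vanishing probability.

Given the p-values and $\mathcal R$, the $H_i$ are independent, with null probabilities $\ell_*(p_i)$. Therefore

$$\frac{r_0}{r_0+r_1}\ge\ell_*(t-\eta)-o_P(1).\tag{10}$$

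*Step 4: the fullest color.* Condition on the $H_i$, the types, the p-values and $\mathcal R$. The nulls in $I$ have independent uniform colors. The colors of the type-$l$ indices are exchangeable and independent of those of the nulls. Let $N_d$ and $K_d$ count the nulls and non-nulls in $I$ with color $d$.

We first use the classical maximum-load calculation (see Raab and Steger, 1998). Put $\mu=n_0/D$. Then $\mu\asymp\log m$ and $\mu\le(1+o_P(1))(1+\eta)^2\kappa^{-1}\log m$. By Stirling's formula,

$$\mathbb P(N_1\ge\gamma\mu)\ge\mathbb P(N_1=\lceil\gamma\mu\rceil)=\exp\{-\mu h(\gamma)+O(\log\mu)\}.$$

By (7), $D\,\mathbb P(N_1\ge\gamma\mu)\to\infty$. Multinomial counts satisfy $\mathbb P(N_d\le x\text{ for all }d)\le\prod_d\mathbb P(N_d\le x)$ (Mallows, 1968). So, with probability tending to one, the color $d^*$ maximizing $N_d$ has $N_{d^*}\ge\gamma n_0/D$.

The probability that some color receives at least $j$ untagged indices of type $l$ is at most $D/j!$. This tends to zero when $j$ is any positive multiple of $\log m$. Hence

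$$\max_dK_d\le T_l/D+o_P(\log m)\le(1+\eta)n_1/D+o_P(\log m).\tag{11}$$

The color $d^*$ is independent of the $K_d$. Each $K_d$ has mean $n_1/D$. Its variance is $O(\log m)$, since its tagged part is hypergeometric and its untagged part has second moment at most $2$. Thus $K_{d^*}=n_1/D+o_P(\log m)$. Since $\hat d$ maximizes $N_d+K_d$,

$$N_{\hat d}\ge N_{d^*}+K_{d^*}-K_{\hat d}\ge(\gamma-C\eta)\,n_0/D-o_P(\log m).\tag{12}$$

*Step 5: the false discovery proportion.* Condition further on all the counts $N_d$ and $K_d$, which determine $\hat d$. By exchangeability, the nulls of color $\hat d$ are a simple random sample of the $n_0$ nulls in $I$. The same is true of the non-nulls.

A hypergeometric variable has variance at most its mean. By (11) and (12), $S$ therefore contains at least $(\gamma-C\eta)r_0/D-o_P(\log m)$ nulls and at most $(1+\eta)r_1/D+o_P(\log m)$ non-nulls. As $r_0/D$ is of order $\log m$, (10) gives

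$$\mathrm{FDP}(S)\ge\Psi_{\gamma'}\big(\ell_*(t-\eta)\big)-o_P(1)\quad\text{on }E,\qquad \gamma'=\frac{\gamma-C\eta}{1+\eta}.$$

Insert this in (9), let $\eta\downarrow0$, and then let $\gamma\uparrow\Gamma$. □

### A.2 Monotone alternatives

*Proof of Theorem 3.1, upper bound.* Write $\ell=\mathrm{lfdr}$. The left side of (6) equals $\beta_{\rm sep}-\beta$, where

$$\beta_{\rm sep}=\mathbb E\sum_i\big(1_{\{H_i=0\}}-\ell(p_i)\big)^2=m_0\int_0^1(1-\ell),\qquad \beta=\mathbb E\sum_jq_j(1-q_j).$$

These are the smallest total squared errors attainable by separable forecasts and by $P_m$-measurable forecasts, respectively. The loss is bounded by $m$, so both are continuous in the densities for the $L^1$ distance.

We may therefore assume that every non-null density is continuously differentiable and vanishes at $1$. Then $\ell(1)=1$, and integration by parts gives

$$\beta_{\rm sep}=m_0\int_0^1t\ell'(t)\,dt=\int_0^1(-t\lambda')\,\ell^2\,dt.\tag{13}$$

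*Step 1: reveal latent endpoints.* We use Khinchine's representation of a monotone density as a mixture of uniforms. For a non-null $i$, draw $\theta_i$ with density $-\theta\,(f^{(i)})'(\theta)$, and then draw $p_i$ uniformly on $(0,\theta_i)$. For a null, put $\theta_i=1$.

Let $\mathcal G=\sigma(P_m,\theta_1,\dots,\theta_m)$ and $c_j=\mathbb P(H_{(j)}=0\mid\mathcal G)$. Extra information can only reduce the error, so $\beta\ge\mathbb E\sum_jc_j(1-c_j)$.

Call $i$ *active* at $t$ if $p_i<t<\theta_i$. These are the risk sets of Lynden-Bell (1971) for truncated data. Indices are active independently, with probabilities $tf^{(i)}(t)$. Let $N(t)$ count the active indices and $N_0(t)$ the active nulls, and put $V(t)=\mathbb E[N_0(t)\mid\mathcal G]$. The process $N$ is $\mathcal G$-measurable.

Given $\mathcal G$, all assignments of indices to order statistics that respect $p_i<\theta_i$ are equally likely. We can generate one by moving $t$ from $1$ down to $0$ and giving each order statistic to a uniformly chosen active index. This is valid because the number of choices at each step does not depend on the earlier choices. In particular, $c_j=V/N$, evaluated just above $p_{(j)}$.

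Follow $Z=V-V^2/N$ along this sweep, with $0/0=0$. It starts and ends at zero. At $p_{(j)}$, the count $N$ falls by one and $V$ falls by $c_j$, so $Z$ falls by $c_j(1-c_j)$. At a non-null endpoint $\theta_i$, the count $N$ rises by one and $V$ is unchanged, so $Z$ rises by $V^2/(N(N+1))$. Therefore

$$\sum_jc_j(1-c_j)=\sum_{i:H_i=1}\frac{V^2}{N(N+1)}\ge\sum_{i:H_i=1}\Big(\frac{2\ell V+\ell^2}{N+1}-\ell^2\Big),$$

where the $i$th terms are evaluated just above $\theta_i$. The inequality follows from $(V-\ell N)^2\ge0$.

On taking expectations we may replace $V$ by $N_0$. Let $N^{-i}(t)$ count the active indices other than $i$. By (13),

$$\beta\ge T-\beta_{\rm sep},\qquad T=\sum_{i:H_i=1}\int_0^1-t\,(f^{(i)})'(t)\ \mathbb E\,\frac{2\ell(t)N_0(t)+\ell(t)^2}{N^{-i}(t)+1}\,dt.\tag{14}$$

*Step 2: compare with Poisson counts.* For $0<v\le t\le1$ define

$$Q(v,t)=\prod_{i:H_i=1}\big(1-vf^{(i)}(t)\big),$$

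$$A(v,t)=\mathbb E\big[(2\ell N_0+\ell^2)(1-v/t)^{N_0}\big]=2m_0\ell(t)(t-v)(1-v)^{m_0-1}+\ell(t)^2(1-v)^{m_0}.$$

The identity $1/(n+1)=t^{-1}\int_0^t(1-v/t)^n\,dv$ and independence give

$$T=\int_0^1\frac1v\int_v^1A(v,t)\,\partial_tQ(v,t)\,dt\,dv.$$

Since $Q(v,1)=1$, the inner integral equals

$$A(v,1)-A(v,v)Q(v,v)-\int_v^1Q\,\partial_tA\,dt.$$

The function $A$ is non-negative and non-decreasing in $t$. The factors of $Q$ lie in $[0,1]$, so $Q(v,t)\le e^{-v\lambda_1(t)}$, with equality at $t=1$. Replacing $Q$ by $e^{-v\lambda_1}$ therefore cannot increase the inner integral. Reversing the calculation yields

$$T\ge\int_0^1(-t\lambda')\ \mathbb E\,\frac{2\ell X+\ell^2}{X+Y+1}\,dt,\tag{15}$$

where $X\sim\mathrm{Binomial}(m_0,t)$ and $Y\sim\mathrm{Poisson}(t\lambda_1(t))$ are independent.

*Step 3: evaluate the bound.* By size-biasing,

$$\mathbb E\frac{X}{X+Y+1}\ge m_0t\,\mathbb E\frac1{X+Y+2},\qquad \mathbb E\frac{Y}{X+Y+1}=t\lambda_1\,\mathbb E\frac1{X+Y+2}.$$

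Since $(1-\ell)m_0=\ell\lambda_1$, it follows that

$$\mathbb E\frac{X}{X+Y+1}\ge\ell\,\mathbb E\frac{X+Y}{X+Y+1}.$$

In addition,

$$\mathbb E\frac1{X+Y+1}=\int_0^1\mathbb E(1-u)^{X+Y}\,du\le\int_0^1e^{-ut\lambda}\,du\le\frac1{t\lambda}.$$

The expectation in (15) is thus at least $2\ell^2-\ell^2/(t\lambda)$. Using (13) and $-\lambda'/\lambda=\ell'/\ell$, we find

$$T\ge2\beta_{\rm sep}-\int_0^1\ell\ell'\,dt\ge2\beta_{\rm sep}-\frac12.$$

Together with (14), this proves (6). □

*Proof of Theorem 3.1, sharpness.* Fix $r,\varepsilon\in(0,1)$, an integer $L$, and $s>0$. For $1\le l\le L$, put $a_l=r^{-l}(1-r)$ and $s_l=s\varepsilon^{l-1}$. For large $M$, take $M$ nulls and, for each $l$, $M$ non-nulls of type $l$ with distribution

$$\frac{a_ls_l}{M}\,\mathrm{Unif}(0,s_l/M)+\Big(1-\frac{a_ls_l}{M}\Big)\mathrm{Unif}(0,M^{-3l}).$$

This configuration satisfies (MA), and $m=(L+1)M$.

Let $K_l$ be the number of type-$l$ p-values drawn from the first component. Outside an event of probability $O(M^{-2})$,

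$$K_l=M-\#\{i:M^{-3l-3}<p_i<M^{-3l}\}\quad\text{for every }l.$$

Revealing $K_1,\dots,K_L$ in addition to $P_m$ therefore lowers $\beta$ by at most $m\cdot O(M^{-2})=o(1)$. So it suffices to bound from below the sum in (6) with $q_j$ replaced by $q_j'=\mathbb P(H_{(j)}=0\mid P_m,K_1,\dots,K_L)$.

The intervals $J_l=(\varepsilon s_l/M,\,s_l/M)$ are disjoint, and on $J_l$ we have $\ell=1/(1+a_1+\dots+a_l)=r^l$. Fix $l$. Let $n$, $U$ and $K$ count all p-values, the nulls, and the type-$l$ p-values in $J_l$. Put $\nu=\mathbb En=r^{-l}(1-\varepsilon)s_l$ and

$$\xi=\frac{r^{l-1}}{\nu}\big\{(1-r)n-K_l+\varepsilon\,\mathbb EK_l\big\}.$$

The statistic $\xi$ is a function of $P_m$ and $K_l$. The inequality $x^2\ge2x\xi-\xi^2$ thus gives

$$\mathbb E\sum_{j:\,p_{(j)}\in J_l}(q_j'-r^l)^2\ge2\,\mathbb E\big[\xi(U-r^ln)\big]-\mathbb E[n\xi^2].\tag{16}$$

As $M\to\infty$, the counts $U$, $K$, $n-U-K$ and $K_l-K$ converge, with all their moments, to independent Poisson variables. The means of $U$, $K$ and $K_l-K$ are $r^l\nu$, $(1-r)\nu$ and $\varepsilon\,\mathbb EK_l\le\varepsilon\nu/(1-\varepsilon)$.

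In the limit, $U-r^ln$ has mean zero, is uncorrelated with $n$, and has covariance $-r^l(1-r)\nu$ with $K_l$. Moreover, $K$ given $n$ is $\mathrm{Binomial}(n,1-r)$. The limiting moments therefore satisfy

$$\mathbb E\big[\xi(U-r^ln)\big]=r^{2l-1}(1-r),\qquad \mathbb E[n\xi^2]\le r^{2l-1}(1-r)+\frac1\nu+\frac{\varepsilon}{1-\varepsilon}.$$

Sum (16) over $l$, and let $M\to\infty$, then $s\to\infty$, and then $\varepsilon\to0$. The supremum in the theorem is at least

$$\sum_{l=1}^Lr^{2l-1}(1-r)=\frac{r\,(1-r^{2L})}{1+r}.$$

Letting $L\to\infty$ and then $r\uparrow1$ gives $1/2$. □
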